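# Abundance estimation from one-inflated capture–recapture data when covariates are measured once with an unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariates in capture–recapture studies are often mismeasured or missing, and the number of individuals captured exactly once is often inflated. We treat these problems together under Poisson regression and under binomial regression with at least four occasions. Covariates are measured at most once, with additive independent error. Among individuals captured two to four times, missingness may depend only on the number of captures. The covariate and error distributions are both unknown. The inflation probability may be any function of the true covariates in the zero-truncated one-inflated model, and is constant in the one-inflated zero-truncated model.

We show that the probability of never being captured is identifiable if the covariate is scalar or has a finite moment generating function, although the regression coefficients need not be. Given bounds on the coefficients, on an exponential moment and on three recording probabilities, we construct an abundance estimator that is uniformly root-$N$ consistent, without any rank condition. When the measurements have all exponential moments, a second estimator is asymptotically normal and an empirical likelihood ratio has a $\chi^2_1$ limit, including at parameter values where the coefficients are not identifiable. If inflation in the one-inflated zero-truncated model depends arbitrarily on the covariate, no polynomial minimax rate is attainable. We find the exact exponent of the minimax risk for a bounded scalar covariate with known normal errors and known coefficients.

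## 1 Introduction

Estimating the size $N$ of a closed population from capture–recapture data requires extrapolating from the individuals who were seen to those who were not. Heterogeneity in capture probabilities is the main obstacle. If its distribution is unrestricted, the probability of never being captured is not identifiable from binomial counts (Link, 2003). For Poisson counts it is a discontinuous functional of the data distribution (Mao and Lindsay, 2007). The usual responses are to report a lower bound (Chao, 1987), to change the target (Johndrow et al., 2016), or to explain the heterogeneity by covariates.

A second obstacle is an excess of individuals captured exactly once (Godwin and Böhning, 2017). Böhning et al. (2019) adapted Chao's bound to this situation. Liu et al. (2025) combined one-inflation with covariates and developed empirical likelihood (EL) inference for $N$ under two inflation models. They require exact covariates for every captured individual. Their discussion points to measurement error and missing covariates as further sources of bias, and leaves open the analysis of such data under one-inflation.

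Measurement error has been studied in the absence of one-inflation. Hwang et al. (2007) proposed a conditional score for normal errors, and Xu and Ma (2014) showed how to exploit multiple measurements. Xi et al. (2009) and Stoklosa et al. (2019) also allowed missing covariates. The closest work is that of Hwang et al. (2022), whose corrected score for zero-truncated Poisson regression needs neither a covariate model nor normal errors. To our knowledge, all of these methods learn about the error from a parametric form or from repeated measurements. With neither source of information, individual capture rates are unobserved and have an arbitrary distribution, so the negative results above might be expected to return.

We show that they do not. One measurement with additive independent error is enough, and it is needed only for a random subsample of the individuals captured two, three and four times. The first three results below concern Poisson counts, or binomial counts with $K\ge4$ occasions, under the assumptions of Section 2.1.

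First, the probability of never being captured is identifiable for every error distribution, provided that the covariate is scalar or has a finite moment generating function. Three occasions do not suffice under the same assumptions (Theorem 1).

Second, $N$ can be estimated at the parametric rate, uniformly over classes defined by bounds on the slope, on an exponential moment and on three recording probabilities (Theorem 2). These classes include distributions for which the slope is weakly identified or not identified at all.

Third, when the measurements have all exponential moments, we obtain an asymptotically normal estimator and a chi-square EL ratio, again with no rank condition (Theorem 3).

Fourth, measurement error separates the two inflation models. In the zero-truncated one-inflated model, the preceding results allow inflation to depend arbitrarily on the true covariates. In the one-inflated zero-truncated model, the same freedom makes the minimax rate slower than every power of $N$, even for a bounded covariate with known normal errors (Theorem 4).

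Several ingredients are borrowed. Exponential weights are a familiar correction for measurement error (Nakamura, 1990; Huang and Wang, 2001). Küchenhoff (1995) and Schennach and Hu (2013) studied identification without side information in untruncated regression, and the latter also eliminate the error distribution through ratios of transforms. Theorem 3 uses Neyman orthogonalization and plug-in EL (Owen, 1990; Hjort et al., 2009). Theorem 4 uses the polynomial approximation and moment matching method of Lepski et al. (1999) and Cai and Low (2011). The new step is to recognize the slope as a translation between two observable functions, and to show that every approximate translation gives approximately the right abundance.

Section 2 presents the model and Theorems 1–3. Section 3 treats covariate-dependent inflation in the one-inflated zero-truncated model, and Section 4 discusses limitations. Proofs are collected in the Supporting Information at the end.

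## 2 Inference for abundance from a single error-prone measurement

### 2.1 Model and data

An individual has a true covariate $X\in\mathbb R^d$ with distribution $F$ and is captured $Y$ times. Put $\lambda(x)=\exp(a+\beta^\top x)$. Without inflation, the mass function of $Y$ given $X=x$ is
$$
f(y,x)=c_y\,\lambda(x)^y f(0,x).
$$
In the Poisson case, $c_y=1/y!$ and $f(0,x)=e^{-\lambda(x)}$. In the binomial case, $c_y=\binom Ky$ and $f(0,x)=\{1+\lambda(x)\}^{-K}$.

Let $w:\mathbb R^d\to(0,1]$ be measurable. The *zero-truncated one-inflated* model is
$$
\operatorname{pr}(Y=y\mid X=x)=w(x)f(y,x)+\{1-w(x)\}I(y=1),\qquad y\ge0. \tag{1}
$$
The *one-inflated zero-truncated* model has $\operatorname{pr}(Y=0\mid X=x)=f(0,x)$ and
$$
\operatorname{pr}(Y=y\mid X=x)=w(x)f(y,x)+\{1-w(x)\}\{1-f(0,x)\}I(y=1),\qquad y\ge1. \tag{2}
$$
Liu et al. (2025) studied both with constant $w$. Taking $w=1$ removes the inflation.

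The covariate $X$ is never observed. A measurement $Z=X+\varepsilon$ is recorded if $D=1$ and is missing if $D=0$. The population consists of $N_0$ independent copies of $(X,Y,\varepsilon,D)$. We observe $O=(Y,D,DZ)$ for the $n$ individuals with $Y>0$, labelled $1,\dots,n$.

**Condition C.** For $y=2,3,4$ (with $y\le K$ in the binomial case), the variables $X$, $\varepsilon$ and $D$ are mutually independent given $Y=y$. The conditional distribution $H$ of $\varepsilon$ is the same for these $y$, and $\operatorname{pr}(D=1\mid Y=y)>0$.

The error need not be centred or symmetric, and some of its coordinates may vanish. Measurements on individuals captured once are unrestricted, and may all be missing.

Throughout Section 2, unless stated otherwise, we assume the following.

- Condition C holds.
- The counts are Poisson, or binomial with $K\ge4$.
- Either (1) holds with an arbitrary function $w$, or (2) holds with constant $w$. We know which model applies.

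The quantities $a$, $\beta$, $w$, $F$, $H$ and the missingness probabilities are all unknown.

**Remark 1.** When $d=1$, the capture rate $\lambda(X)$ may have any distribution on $(0,\infty)$. The model thus allows arbitrary unobserved heterogeneity, accompanied by one marker that is linear in $\log\lambda$ up to independent noise.

### 2.2 Identifiability

Let $\alpha=\operatorname{pr}(Y=0)$. We call $\alpha$ identifiable in a class of parameter values if, within that class, it is determined by the distribution of $O$ given $Y>0$. Write $q_j=\operatorname{pr}(Y\ge j)$ and
$$
M_y(s)=\int e^{s^\top x}\lambda(x)^y w(x)f(0,x)\,dF(x),\qquad m_y=M_y(0).
$$
Then $\operatorname{pr}(Y=y)=c_ym_y$ for $y\ge2$. Under (1), $\alpha=m_0$. Under (2) with constant $w$, we have $w\alpha=m_0$ and $w(1-\alpha)=c_1m_1+q_2$. Therefore
$$
\frac{\alpha}{1-\alpha}=\frac{m_0}{q_1}\ \text{ under (1)},\qquad
\frac{\alpha}{1-\alpha}=\frac{m_0}{c_1m_1+q_2}\ \text{ under (2)}. \tag{3}
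$$

It remains to recover $m_0$ and $m_1$. Define
$$
\Phi_y(s)=c_y^{-1}\mathbb E\{e^{s^\top Z}I(Y=y)\}\quad(y=2,3,4),\qquad
r_y(s)=\log\frac{\Phi_{y+1}(s)}{\Phi_y(s)}\quad(y=2,3).
$$
By Condition C, $r_2$ and $r_3$ are determined by the distribution of the data. Moreover, $\Phi_y(s)=M_y(s)\int e^{s^\top u}dH(u)$, so $H$ cancels and $r_y=\log(M_{y+1}/M_y)$. Since $M_y(s+\beta)=e^{-a}M_{y+1}(s)$, we obtain
$$
r_3(s)=r_2(s+\beta), \tag{4}
$$
$$
m_1=m_2\,e^{-r_2(-\beta)},\qquad m_0=m_1\,e^{-r_2(-2\beta)}, \tag{5}
$$
whenever the transforms involved are finite.

The slope $\beta$ need not be identifiable. For example, let $w$ be constant, let $X=(X_1,X_2)$ have independent coordinates, and let $\beta=(1,0)$. The same data distribution arises from the covariate $(X_1,0)$, the error $\varepsilon+(0,X_2)$ and the slope $(1,c)$, for any $c$. One irrelevant covariate is thus enough to destroy identifiability of the slope.

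However, if $b$ is another solution of (4), then $b-\beta$ is a period of $r_2$. Replacing $\beta$ by $b$ therefore leaves (5) unchanged. The following theorem makes this argument valid without any moment condition on the error.

**Theorem 1.** *Let $H$ be unrestricted.*

*(a) If $d=1$, then $\alpha$ is identifiable with $F$ unrestricted. For every $d$, $\alpha$ is identifiable in the class where $X$ has a finite moment generating function on $\mathbb R^d$.*

*(b) For binomial counts with $K=3$, $\alpha$ is not identifiable, even if $d=1$, $w$ is constant and $H$ is normal.*

*(c) Suppose that Condition C also holds for $y=1$, that $d=1$, that $w$ is constant, and that $X$ has a finite moment generating function on $\mathbb R$. Then $\alpha$ is identifiable for $K=3$ but not for $K=2$.*

### 2.3 Abundance estimation

Let $n_y$ be the number of individuals captured exactly $y$ times, and let $n_+$ be the number captured at least twice. For $y=2,3,4$, put
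$$
S_y(s)=\sum_{i=1}^nD_iI(Y_i=y)e^{s^\top Z_i},\qquad
\widehat\Phi_y(s)=\frac{n_y\,S_y(s)}{c_y\,S_y(0)},
$$
and let $\widehat r_y=\log(\widehat\Phi_{y+1}/\widehat\Phi_y)$. If some $S_y(0)$ is zero, we set every abundance estimator below equal to $n$.

For a candidate slope $b$, equations (3) and (5) suggest
$$
\widehat m_1(b)=\widehat\Phi_2(0)e^{-\widehat r_2(-b)},\qquad
\widehat m_0(b)=\widehat m_1(b)e^{-\widehat r_2(-2b)},
$$
$$
\widehat T(b)=
\begin{cases}
n+\widehat m_0(b)&\text{under (1)},\\[2pt]
n+n\,\widehat m_0(b)/\{c_1\widehat m_1(b)+n_+\}&\text{under (2)}.
\end{cases} \tag{6}
$$
The departure of $b$ from (4) is measured by the function
$$
\widehat\Delta_b(t)=\widehat r_3(t-b)-\widehat r_2(t).
$$
Given $B>0$, let $\widetilde\beta$ minimize $\sup_{|t|\le2B}|\widehat\Delta_b(t)|$ over $|b|\le B$, where $|\cdot|$ is the Euclidean norm. Define $\widetilde N=\widehat T(\widetilde\beta)$.

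**Remark 2.** Let $\bar E_y(s)=S_y(s)/S_y(0)$. In the Poisson case,
$$
\widehat m_0(b)=\frac{2n_2^3}{9n_3^2}\times\frac{\bar E_2(-b)\,\bar E_2(-2b)}{\bar E_3(-b)\,\bar E_3(-2b)}.
$$
The first factor is the modified Chao lower bound of Böhning et al. (2019). The second uses the noisy measurements to remove its asymptotic bias.

**Theorem 2.** *Suppose that $|\beta|\le B$ and that, for $y=2,3,4$,*
$$
\mathbb E(e^{7B|Z|}\mid Y=y)\le L,\qquad \operatorname{pr}(Y=y,D=1)\ge\kappa>0.
$$
*There is a numerical constant $C$ such that, for all $d$, all $N_0$ and all $0<u\le1$,*
$$
\operatorname{pr}\{|\log(\widetilde N/N_0)|>u\}\le\frac{CL^2}{\kappa N_0u^2}.
$$

The rate cannot be improved. Even if every parameter other than $N_0$ were known, a sufficient statistic would be the single binomial variable $n\sim\mathrm{Bi}(N_0,1-\alpha)$.

Theorem 2 also gives a conservative finite-sample confidence interval. Let $u_n=L\{C/(\kappa\gamma n)\}^{1/2}$. Report $[\widetilde Ne^{-u_n},\widetilde Ne^{u_n}]$ if $u_n\le1$, and $[n,\infty)$ otherwise. Because $n\le N_0$, the coverage is at least $1-\gamma$ throughout the class, and the length is $O_p(N_0^{1/2})$.

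### 2.4 Empirical likelihood and asymptotic properties

We next construct an asymptotically exact interval that does not use $B$, $L$ or $\kappa$. Standard estimating equation theory does not apply, because (4) may have many solutions and its Jacobian has unknown rank. We use a small penalty to select one solution, and then remove the first-order effect of estimating it.

Let $\mathcal H$ be the $L^2$ space of the uniform distribution on the unit ball of $\mathbb R^d$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Fix $b_0\in\mathbb R^d$.

**Step 1.** Let $\widehat\beta$ minimize $\|\widehat\Delta_b\|+n^{-1/3}|b-b_0|$ over $b\in\mathbb R^d$.

**Step 2.** At $b=\widehat\beta$, let $\widehat g$ be the gradient of $\log\widehat T(b)$. Let $\widehat J:\mathbb R^d\to\mathcal H$ be the derivative of $b\mapsto\widehat\Delta_b$, with adjoint $\widehat J^*$. Put
$$
\widehat v=\widehat J(\widehat J^*\widehat J+n^{-1/4}I_d)^{-1}\widehat g.
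$$

**Step 3.** Define
$$
\widehat N=\widehat T(\widehat\beta)\exp\{-\langle\widehat v,\widehat\Delta_{\widehat\beta}\rangle\}. \tag{7}
$$

**Step 4.** Give individual $i$ a multiplicity $t_i$ in the sums $n$, $n_+$, $n_y$ and $S_y$. Let $\widehat\psi_i$ be the derivative of (7) with respect to $t_i$ at $t_1=\dots=t_n=1$, with $\widehat\beta$ and $\widehat v$ held fixed. It is obtained by the chain rule from
$$
\frac{\partial\log\widehat\Phi_y(s)}{\partial t_i}
=I(Y_i=y)\left\{\frac1{n_y}+\frac{D_ie^{s^\top Z_i}}{S_y(s)}-\frac{D_i}{S_y(0)}\right\}.
$$

Expression (7) is homogeneous of degree one in the multiplicities. Hence $\widehat N=\sum_{i=1}^n\widehat\psi_i$, which has the Horvitz–Thompson form. For an integer $N\ge n$, set $\widehat\psi_i=0$ for $n<i\le N$ and define the plug-in EL ratio
$$
R(N)=-2\sup\Big\{\sum_{i=1}^N\log(Np_i):\ p_i\ge0,\ \sum_{i=1}^Np_i=1,\ \sum_{i=1}^Np_i\widehat\psi_i=1\Big\}.
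$$

**Theorem 3.** *Fix any parameter value such that $\mathbb E(e^{t|Z|}\mid Y=y)<\infty$ for all $t>0$ and $y=2,3,4$. For Lebesgue-almost every $b_0$, and for every $b_0$ if $d=1$, there is $\sigma^2\in(0,\infty)$ such that, as $N_0\to\infty$,*

*(a) $\sqrt{N_0}\,(\widehat N/N_0-1)\to\mathrm N(0,\sigma^2)$ in distribution;*

*(b) $\widehat N^{-1}\sum_{i=1}^n\widehat\psi_i^2-1\to\sigma^2$ in probability;*

*(c) $R(N_0)\to\chi^2_1$ in distribution.*

When $d>1$, one may draw $b_0$ from any density, independently of the data. The set $\{N:R(N)\le\chi^2_1(1-\gamma)\}$, where $\chi^2_1(1-\gamma)$ is the $(1-\gamma)$ quantile, then has limiting coverage $1-\gamma$ at every parameter value covered by the theorem. These include the boundary $w=1$, homogeneous populations, error-free covariates and irrelevant covariates.

## 3 Extension to covariate-dependent inflation in the one-inflated zero-truncated model

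Section 2 allows arbitrary $w(\cdot)$ in model (1), but requires constant $w$ in model (2). With exact covariates, this restriction would be unnecessary. Under (2) the inverse capture probability is
$$
\theta(x)=\{1-f(0,x)\}^{-1},
$$
whatever $w(\cdot)$ is, and $\sum_{i\le n}\theta(X_i)$ is unbiased for $N_0$. We now show that measurement error changes this conclusion, even in a favourable setting.

Let $d=1$ and $\beta\ne0$. The function $\theta$ is meromorphic on $\mathbb C$. In the Poisson case, its poles solve $\lambda(x)=2\pi\mathrm ij$ for a nonzero integer $j$. In the binomial case, they solve $\lambda(x)=e^{2\pi\mathrm ij/K}-1$ for some $1\le j<K$. None of them is real. Define
$$
\omega=\min\{|z|:\ |z|>1,\ (z+z^{-1})/2\text{ is a pole of }\theta\}>1.
$$

**Theorem 4.** *Consider model (2) with $d=1$, and with Poisson counts or binomial counts with $K\ge2$. Suppose that $a$ and $\beta\ne0$ are known and that no measurement is missing. Suppose also that $\varepsilon\sim\mathrm N(0,\tau^2)$ is independent of $(X,Y)$, with $\tau>0$ known. For an integer $\nu$, let*
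$$
\mathcal R_\nu=\inf_{\check N}\ \sup_{\nu\le N_0\le3\nu}\ \sup_{F,w}\ \mathbb E|\check N/N_0-1|,
$$
*where $\check N$ ranges over all estimators, $F$ over all distributions on $[-1,1]$, and $w$ over all measurable functions into $[1/2,1]$. Then, as $\nu\to\infty$,*
$$
\mathcal R_\nu=\exp\left[-\{\log\omega+o(1)\}\frac{\log\nu}{\log\log\nu}\right].
$$

In particular, $\nu^c\mathcal R_\nu\to\infty$ for every $c>0$. The exponent is the same for every $\tau>0$.

For Poisson counts or $K\ge4$, any one of three changes restores the root-$N$ rate in probability over this class: removing the measurement error, making $w$ constant, or replacing (2) by (1). The last two follow from Theorem 2.

The two models differ for a simple reason. Under (1), every individual subject to inflation is captured, so such individuals can just be counted. Under (2), some are missed, and their number must be recovered by deconvolution from the single captures.

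## 4 Discussion

Additive independent noise cancels from ratios of the moment generating functions at consecutive capture counts. The canonical link makes these ratios translates of one another. Together, these facts allow root-$N$ estimation of abundance without estimating the covariate or error distribution, and without identifying the slope. Equation (4) also restricts an entire observable function using only $d$ parameters, so the model can be contradicted by data.

The results have limits. The error must be independent of the true covariate, so Berkson errors are not covered in general. The choice between (1) and (2) is taken as given. The coverage in Theorem 3 is pointwise in the parameter, while the uniform interval from Theorem 2 is very conservative. We do not claim semiparametric efficiency.

We have not studied finite-sample performance numerically. The variance involves exponential moments of $Z$ and can be large when the noise is large. The method also needs enough individuals with two to four captures. The prinia and drug user data in Liu et al. (2025) contain only 30 and 13 such individuals, so larger registers are the natural application.

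## Supporting Information

### S1 Proof of Theorem 1

Consider two parameter values giving the same distribution of $O$ given $Y>0$, and mark the second by a prime. By Condition C, they have the same values of $m_y/q_1$ for $y\ge2$. They also have the same functions
$$
t\mapsto q_1^{-1}M_y(\mathrm it)\int e^{\mathrm it^\top u}\,dH(u),\qquad y=2,3,4.
$$
Characteristic functions do not vanish near the origin. Hence
$$
M_3/M_2=M_3'/M_2',\qquad M_4/M_3=M_4'/M_3' \tag{S1}
$$
on a neighbourhood of zero in $\mathrm i\mathbb R^d$.

Put $\rho=M_3/M_2$, so that $\rho(-\beta)=m_2/m_1$ and $\rho(-2\beta)=m_1/m_0$. By (3), it suffices to show that these two numbers are the same for both parameter values.

**(a), finite moment generating function.** Each $M_y$ with $y\le4$ is entire, because $\lambda^yf(0,\cdot)\le1/c_y$. After cross-multiplication, (S1) extends to $\mathbb C^d$. Thus $\rho=\rho'$, and $\rho(s+\beta)=\rho(s+\beta')$ for all $s\in\mathbb R^d$. So $\beta-\beta'$ is a period of $\rho$, and $\rho(-j\beta)=\rho'(-j\beta')$ for $j=1,2$.

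**(a), $d=1$.** By the Cauchy–Schwarz inequality, $m_2m_4=m_3^2$ if and only if $\lambda(X)$ is almost surely constant. This equality holds for both parameter values or for neither. If it holds, both required ratios equal $m_3/m_2$.

Otherwise, $\beta$ and $\beta'$ are nonzero and both covariates are nondegenerate. Since $m_0$ and $m_4$ are finite, $t\mapsto\log M_0(t\beta)$ is finite, continuous and strictly convex on $[0,4]$. Now
$$
\rho(t\beta)=e^a\,M_0\{(t+3)\beta\}/M_0\{(t+2)\beta\}.
$$
This function is continuous and strictly increasing on $[-2,1]$, and is analytic in a complex neighbourhood of $(-2,1)$. The same holds with primes.

By (S1), $\rho=\rho'$ near zero, so $\beta$ and $\beta'$ have the same sign. Suppose that $|\beta|\le|\beta'|$. Analytic continuation and continuity give $\rho(t\beta)=\rho'(t\beta)$ on $[-2,1]$. Therefore
$$
\rho'(\beta)=\rho(\beta)=m_4/m_3=\rho'(\beta').
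$$
Strict monotonicity gives $\beta=\beta'$, and the conclusion follows.

**(b).** Let $D=I(Y\ge2)$. For $\beta\in(1,2)$, take $a=-5\beta/2$ and $H=\mathrm N(0,1-1/\beta)$. Let $F$ have density proportional to $\{1+\lambda(x)\}^3e^{-\beta x^2/2}$. Then
$$
m_y/m_2=\exp\{\beta(y-2)(y-3)/2\},
$$
and $Z\sim\mathrm N(y,1)$ given $Y=y$, for $y=2,3$.

The ratio $q_1/m_2$ equals $(e^{3\beta}+3e^\beta+4)/w-e^{3\beta}$ under (1), and $(3e^\beta+4)/w$ under (2). In either case it is below 30 at $w=1$ and tends to infinity as $w\to0$. Choose $w$ to make it 30.

The counts $1,2,3$ then have conditional probabilities $26/30$, $3/30$ and $1/30$. Thus the distribution of $O$ given $Y>0$ does not depend on $\beta$. By (3), however, the odds $\alpha/(1-\alpha)$ equal $e^{3\beta}/30$ under (1) and $e^{3\beta}/(3e^\beta+4)$ under (2). Both vary with $\beta$.

**(c).** Let $K=3$. As in (a), the data determine the functions
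$$
Q(s)=M_2(s)/M_3(s),\qquad U(s)=\mathbb E\{e^{sX}I(Y>0)\}/M_3(s)
$$
on $\mathbb R$. Let $\iota=1$ under (1) and $\iota=0$ under (2). Expanding $(1+\lambda)^3$ gives
$$
wU(s)=1+3Q(s)+3Q(s)Q(s-\beta)+\iota(1-w)Q(s)Q(s-\beta)Q(s-2\beta). \tag{S2}
$$
The positive function $Q$ is constant or strictly monotone. Let $s$ tend to an end of the real line at which $Q$ approaches its infimum $\ell$. Then
$$
U(s)\to\{1+3\ell+3\ell^2+\iota(1-w)\ell^3\}/w.
$$
This limit is strictly decreasing in $w$, so $w$ is determined.

If $Q$ is strictly monotone, the right side of (S2) at $s=0$ is strictly monotone in $\beta$, so $\beta$ is determined. If $Q$ is constant, the value of $\beta$ is not needed. In both cases $Q(-\beta)$ and $Q(-2\beta)$ are determined, and hence so is $\alpha$.

For $K=2$, take $\beta=0$, $D=1$ and fixed $F$ and $H$. For every per-occasion capture probability $p\in(1/2,1)$, some $w\in(0,1)$ gives $\operatorname{pr}(Y=2\mid Y>0)=1/3$. All these parameter values give the same conditional distribution of $O$. Yet $\alpha/(1-\alpha)=(1-p)^2/(3p^2)$ under (1), and $\alpha=(1-p)^2$ under (2). ∎

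### S2 Proof of Theorem 2

**Sampling error.** Let $\xi$ be the largest relative error $|A/\mathbb EA-1|$ as $A$ ranges over $n,n_+,n_2,n_3,n_4$ and over $S_y(s)$ with $y=2,3,4$ and $|s|\le3B$. For each of the five counts, the squared relative error has mean at most $1/(\kappa N_0)$.

Put $\pi_y=\operatorname{pr}(Y=y,D=1)$. The moment condition gives
$$
\mathbb E(|Z|^{2k}\mid Y=y)\le\frac{L\,(2k)!}{(7B)^{2k}}\le\frac{L\,4^k(k!)^2}{(7B)^{2k}}.
$$
Expand $e^{s^\top Z}=\sum_k\langle s^{\otimes k},Z^{\otimes k}\rangle/k!$, where the tensor power $Z^{\otimes k}$ has Euclidean norm $|Z|^k$. The Cauchy–Schwarz and Minkowski inequalities yield
$$
\Big\{\mathbb E\sup_{|s|\le3B}|S_y(s)-\mathbb ES_y(s)|^2\Big\}^{1/2}
\le\sum_{k\ge0}\frac{(3B)^k}{k!}\{N_0\pi_y\mathbb E(|Z|^{2k}\mid Y=y)\}^{1/2}
\le7(N_0\pi_yL)^{1/2}.
$$
By Jensen's inequality, $\mathbb ES_y(s)\ge N_0\pi_yL^{-3/7}$ for $|s|\le3B$. Since $L\ge1$,
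$$
\mathbb E\xi^2\le\frac{5+3\cdot49L^2}{\kappa N_0}\le\frac{152L^2}{\kappa N_0}. \tag{S3}
$$

**Stability.** Suppose that $\xi\le1/2$, and put $\eta=6\xi$. The logarithms of $\widehat\Phi_y(s)/\{N_0\Phi_y(s)\}$, $n/(N_0q_1)$ and $n_+/(N_0q_2)$ are then at most $\eta$ in absolute value, for $|s|\le3B$. Hence $|\widehat r_y-r_y|\le2\eta$ on this ball.

Let $\Delta_b(t)=r_3(t-b)-r_2(t)$. For $|b|\le B$ and $|t|\le2B$, we have $|\widehat\Delta_b(t)-\Delta_b(t)|\le4\eta$. Since $\Delta_\beta=0$, the definition of $\widetilde\beta$ gives
$$
\sup_{|t|\le2B}|\Delta_{\widetilde\beta}(t)|\le8\eta.
$$
This does not force $\widetilde\beta$ to be close to $\beta$. However, (4) gives, for every $|b|\le B$,
$$
\begin{aligned}
r_2(-b)-r_2(-\beta)&=\Delta_b(-\beta),\\
r_2(-2b)-r_2(-2\beta)&=\Delta_b(-\beta-b)+\Delta_b(-2\beta).
\end{aligned}
$$
All three arguments of $\Delta_b$ have norm at most $2B$. Taking $b=\widetilde\beta$, we get
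$$
|\widehat r_2(-\widetilde\beta)-r_2(-\beta)|\le10\eta,\qquad
|\widehat r_2(-2\widetilde\beta)-r_2(-2\beta)|\le18\eta.
$$
By (5),
$$
\left|\log\frac{\widehat m_1(\widetilde\beta)}{N_0m_1}\right|\le11\eta,\qquad
\left|\log\frac{\widehat m_0(\widetilde\beta)}{N_0m_0}\right|\le29\eta.
$$

By (3), expression (6) equals $N_0$ when $(n,n_+,\widehat m_1,\widehat m_0)$ is replaced by $N_0(q_1,q_2,m_1,m_0)$. All of its terms are positive, so $|\log(\widetilde N/N_0)|\le41\eta=246\xi$.

For $u\le1$, the event in the theorem therefore implies $\xi>u/246$. Markov's inequality and (S3) complete the proof, with $C=152\cdot246^2$. ∎

### S3 Proof of Theorem 3

**Preliminaries.** Under the moment condition, $r_2$ is real analytic on $\mathbb R^d$, and
$$
\Delta_b(t)=r_2(t+\beta-b)-r_2(t).
$$
The closed set $\mathcal B=\{b:\|\Delta_b\|=0\}$ therefore consists of those $b$ for which $b-\beta$ is a period of $r_2$, including $b=\beta$.

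The distance to $\mathcal B$ is a Lipschitz function, so it is differentiable almost everywhere. At a point of differentiability, the nearest point of $\mathcal B$ is unique. If $d=1$, then $r_2$ is constant or strictly monotone, so $\mathcal B$ is the real line or a single point and uniqueness always holds. Fix $b_0$ with a unique nearest point $b_*\in\mathcal B$.

To each of the $N_0$ individuals attach
$$
W_i=\Big(I(Y_i\ge1),\ I(Y_i\ge2),\ \big\{I(Y_i=y),\ s\mapsto D_iI(Y_i=y)e^{s^\top Z_i}\big\}_{y=2,3,4}\Big).
$$
We regard $W_i$ as an element of $\mathbb R^5\times C(\mathcal S)^3$ with the supremum norm, where $\mathcal S=\{s:|s|\le2|b_*|+2\}$. It vanishes for uncaptured individuals. Let $\bar W$ be the average of the $W_i$, and let $z_0=\mathbb EW_i$.

On every ball, the functions in $W_i$ and their first derivatives are Lipschitz in $s$, with square-integrable envelopes and Lipschitz constants. Such classes are Donsker (van der Vaart, 1998, Example 19.7). Hence $\sqrt{N_0}(\bar W-z_0)$ is bounded in probability and asymptotically equicontinuous. Also, $\widehat r_y-r_y$ and its gradient are $O_p(N_0^{-1/2})$ uniformly on every ball, and $n/N_0\to q_1>0$.

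Write $\widehat T(b)=N_0T(\bar W,b)$ and $\widehat\Delta_b=\Delta(\bar W,b)$, and define
$$
\Gamma(z;b,v)=T(z,b)\exp\{-\langle v,\Delta(z,b)\rangle\}.
$$
This map is homogeneous of degree one in $z$. Denoting its derivative in $z$ by $\Gamma'$, we have
$$
\widehat N/N_0=\Gamma(\bar W;\widehat\beta,\widehat v),\qquad
\widehat\psi_i=\Gamma'(\bar W;\widehat\beta,\widehat v)[W_i].
$$
The quantity $T(z_0,b)$ depends on $b$ only through $r_2(-b)$ and $r_2(-2b)$. By (3) and (5), it equals one on $\mathcal B$.

**The selected slope.** Comparing $\widehat\beta$ with $b_*$ in Step 1 gives
$$
\|\widehat\Delta_{\widehat\beta}\|+n^{-1/3}|\widehat\beta-b_0|\le O_p(N_0^{-1/2})+n^{-1/3}|b_*-b_0|.
$$
Thus $|\widehat\beta-b_0|\le|b_*-b_0|+o_p(1)$. Uniform convergence on balls then gives $\|\Delta_{\widehat\beta}\|=O_p(N_0^{-1/3})$. By compactness and the uniqueness of $b_*$, we conclude that $\widehat\beta\to b_*$ in probability.

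Let $J$ and $g$ be the derivatives of $\Delta_b$ and $\log T(z_0,b)$ at $b_*$, and let $V=\ker J$. By analyticity, $V=\{u:u^\top\nabla r_2\equiv0\}$. Both $\Delta_b$ and $T(z_0,b)$ are therefore invariant under translation of $b$ by elements of $V$. In particular, $g\perp V$.

Let $u$ be the projection of $\widehat\beta-b_*$ on $V^\perp$. Then
$$
\Delta_{\widehat\beta}=\Delta_{b_*+u}=Ju+O_p(|u|^2).
$$
Since $u=o_p(1)$ and $J$ is injective on $V^\perp$, it follows that $u=O_p(N_0^{-1/3})$. By the same invariance, $\widehat J-J$ and $\widehat g-g$ are $O_p(N_0^{-1/3})$.

**The correction.** Put $A=J^*J$, $\widehat A=\widehat J^*\widehat J$ and $\delta=n^{-1/4}$. Because $g\perp\ker A$, we have $(A+\delta I_d)^{-1}g\to A^+g$, where $A^+$ is the Moore–Penrose inverse. Moreover,
$$
\begin{aligned}
&(\widehat A+\delta I_d)^{-1}\widehat g-(A+\delta I_d)^{-1}g\\
&\qquad=(\widehat A+\delta I_d)^{-1}\{\widehat g-g-(\widehat A-A)(A+\delta I_d)^{-1}g\}=O_p(N_0^{-1/12}).
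\end{aligned}
$$
Hence $\widehat v\to v_*=JA^+g$ in probability. Also,
$$
\widehat g-\widehat J^*\widehat v=\delta(\widehat A+\delta I_d)^{-1}\widehat g=O_p(N_0^{-1/4}),
$$
so $g-J^*\widehat v=O_p(N_0^{-1/4})$. A Taylor expansion in $u$ now gives
$$
\log\Gamma(z_0;\widehat\beta,\widehat v)=(g-J^*\widehat v)^\top u+O_p(|u|^2)=O_p(N_0^{-7/12})=o_p(N_0^{-1/2}). \tag{S4}
$$

**Parts (a) and (b).** All coordinates of $z_0$ are bounded away from zero. Thus $\Gamma$ has a uniformly bounded second derivative in $z$ near $(z_0,b_*,v_*)$.

The derivative $\Gamma'(z;b,v)[h]$ is a finite sum of terms of three kinds:

- multiples of the scalar coordinates of $h$;
- multiples of its function coordinates evaluated at $0$, $-b$ or $-2b$;
- integrals against $v(t)$ of $h_y(t)/z_y(t)$ or $h_y(t-b)/z_y(t-b)$, where $h_y$ and $z_y$ denote function coordinates.

The coefficients are continuous in $(z,b,v)$. Consequently, as $(z,b,v)\to(z_0,b_*,v_*)$,
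$$
|\Gamma'(z;b,v)[h]-\Gamma'(z_0;b_*,v_*)[h]|
\le o(1)\|h\|_\infty+O(1)\max_y\sup_{|s-s'|\le2|b-b_*|}|h_y(s)-h_y(s')|, \tag{S5}
$$
uniformly in $h$.

Let $\psi_i=\Gamma'(z_0;b_*,v_*)[W_i]$. Euler's identity gives $\mathbb E\psi_i=\Gamma(z_0;b_*,v_*)=1$. The variance $\sigma^2$ of $\psi_i$ is finite. It is positive because $\psi_i=0$ with probability at least $\alpha>0$.

Expand $\Gamma$ in $z$ about $z_0$. Using (S4), and (S5) with $h=\sqrt{N_0}(\bar W-z_0)$, we obtain
$$
\sqrt{N_0}\,(\widehat N/N_0-1)=N_0^{-1/2}\sum_{i=1}^{N_0}(\psi_i-1)+o_p(1).
$$
This proves (a).

Next, (S5) with $h=W_i$ gives $|\widehat\psi_i-\psi_i|\le o_p(1)G_i$. Here the $G_i$ are independent, identically distributed and square integrable, and the factor $o_p(1)$ does not depend on $i$. Thus $N_0^{-1}\sum_i\widehat\psi_i^2\to\sigma^2+1$, which proves (b).

**Part (c).** Let $e_i=\widehat\psi_i-1$ for $i\le N_0$. Since $\sum_ie_i=\widehat N-N_0$, the preceding bounds show that
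$$
N_0^{-1/2}\sum_ie_i\to\mathrm N(0,\sigma^2),\qquad
N_0^{-1}\sum_ie_i^2\to\sigma^2,\qquad
\max_i|e_i|=o_p(N_0^{1/2}).
$$
The variable $\psi_i-1$ is nondegenerate with mean zero, so the $e_i$ take both signs with probability tending to one. On that event, $R(N_0)=2\sum_i\log(1+\zeta e_i)$, where all $1+\zeta e_i>0$ and $\sum_ie_i/(1+\zeta e_i)=0$. This equation implies
$$
|\zeta|\sum_ie_i^2\le\Big|\sum_ie_i\Big|\,\big(1+|\zeta|\max_i|e_i|\big).
$$
Hence $\zeta=O_p(N_0^{-1/2})$ and $\max_i|\zeta e_i|=o_p(1)$. Expanding the equation and the logarithm gives
$$
R(N_0)=\Big(\sum_ie_i\Big)^2\Big/\sum_ie_i^2+o_p(1),
$$
which proves (c). ∎

### S4 Proof of Theorem 4

Positive constants $c$ and $C$ may depend on $a$, $\beta$, $\tau$ and $K$.

**Polynomial approximation.** Let $E_k$ be the error of the best uniform approximation to $\theta$ on $[-1,1]$ by polynomials of degree at most $k$. We claim that, for all large $k$,
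$$
c\,\omega^{-k}\le E_k\le C\omega^{-k}. \tag{S6}
$$
On the annulus $\omega^{-1}<|z|<\omega$, write $\theta\{(z+z^{-1})/2\}=\sum_{j\in\mathbb Z}a_jz^j$, where $a_{-j}=a_j$. Considering Fourier series on the unit circle gives
$$
\sup_{j>k}|a_j|\le E_k\le2\sum_{j>k}|a_j|.
$$

The poles of $\theta$ are simple, because the derivative of $f(0,x)$ does not vanish at them. The circle $|z|=\omega$ thus carries finitely many simple poles $z_1,\dots,z_p$, with $p\ge1$. Subtracting their principal parts gives
$$
a_j=\sum_{l=1}^p\gamma_lz_l^{-j}+o(\omega^{-j})\qquad(j\to\infty),
$$
with all $\gamma_l\ne0$. This proves the upper bound in (S6). The Vandermonde matrix $(z_l^{-j})_{1\le j,l\le p}$ is invertible, so $\max_{1\le j\le p}|a_{k+j}|\ge c\,\omega^{-k}$ for large $k$. This proves the lower bound.

**Upper bound on the risk.** Let $P_k(x)=\sum_{j\le k}p_jx^j$ attain $E_k$. These polynomials are uniformly bounded on $[-1,1]$, so their Chebyshev expansions give $\max_j|p_j|\le C^k$.

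Let $h_j(z)=\tau^j\mathrm{He}_j(z/\tau)$, where $\mathrm{He}_j$ is the monic Hermite polynomial for the standard normal distribution. For $|x|\le1$,
$$
\mathbb Eh_j(x+\varepsilon)=x^j,\qquad
\mathbb Eh_j(x+\varepsilon)^2=\sum_{l=0}^j\binom jl^2x^{2(j-l)}\tau^{2l}\,l!\le C^jj!.
$$
The estimator $\check N=\sum_{i\le n}\sum_{j\le k}p_jh_j(Z_i)$ has mean $N_0\int(P_k/\theta)\,dF$ and variance at most $N_0C^kk!$. Since $\theta\ge1$,
$$
\mathbb E|\check N/N_0-1|\le E_k+(C^kk!/\nu)^{1/2}.
$$
Fix $\delta\in(0,1)$ and take $k=\lfloor(1-\delta)\log\nu/\log\log\nu\rfloor$. The last term is $\nu^{-\delta/2+o(1)}$, which is negligible compared with $\omega^{-k}$. Applying (S6) and letting $\delta\downarrow0$ gives the upper bound.

**Lower bound on the risk.** Now take $k=\lceil(1+\delta)\log\nu/\log\log\nu\rceil$. By the Hahn–Banach and Riesz theorems, some signed measure on $[-1,1]$ of total variation one annihilates all polynomials of degree at most $k$ and integrates $\theta$ to $E_k$. Doubling its negative and positive parts gives probability measures $\mu_1$ and $\mu_2$ with equal moments up to order $k$ and
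$$
\int\theta\,d(\mu_2-\mu_1)=2E_k.
$$

Let $\delta_0$ be the point mass at zero. For $j=1,2$, define
$$
G=\delta_0+\theta\cdot(\mu_1+\mu_2),\qquad G_j=G+\theta\cdot\mu_j,\qquad t_j=G_j([-1,1]),
$$
and set $F_j=G_j/t_j$ and $w_j=dG/dG_j$. Since $G\le G_j\le2G$, we may take $1/2\le w_j\le1$. Also, $1\le t_j\le C$ and $t_2-t_1=2E_k$. Under model (2) with $(F_j,w_j)$,
$$
t_j\operatorname{pr}_j(Y=y,X\in dx)=f(y,x)\,G(dx)+I(y=1)\,\mu_j(dx),\qquad y\ge1.
$$
The right side has the same total mass $m\ge1$ for both $j$.

Let $Q_j$ be the distribution of $(Y,Z)$ given $Y>0$, and let $\phi$ be the $\mathrm N(0,\tau^2)$ density. The two distributions agree on $\{Y\ge2\}$. On $\{Y=1\}$, their densities differ by $(\mu_2-\mu_1)*\phi/m$, and each is at least $f(1,0)\phi/m$. The Hermite expansion of $\phi(z-x)/\phi(z)$ gives
$$
\chi^2(Q_2,Q_1)\le C\int\frac{\{(\mu_2-\mu_1)*\phi\}^2}{\phi}
=C\sum_{l>k}\frac{\{\int x^l\,d(\mu_2-\mu_1)\}^2}{\tau^{2l}\,l!}
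\le\frac{C^k}{k!}=o(\nu^{-1}).
$$
Thus the total variation distance between the $n$-fold products of $Q_1$ and $Q_2$ tends to zero, uniformly in $n\le3\nu$.

Choose the population sizes $N_1=2\nu$ and $N_2=\lceil2\nu t_2/t_1\rceil$. Both lie in $[\nu,3\nu]$ for large $\nu$. Under the $j$th parameter value, $n\sim\mathrm{Bi}(N_j,m/t_j)$.

The two success probabilities are averages of $1/\theta$ over $[-1,1]$, so they stay in a compact subset of $(0,1)$. The two means differ by at most one, and the ratio of the variances tends to one. By the local limit theorem, the total variation distance between these binomial distributions tends to zero. Given $n$, the observations are independent draws from $Q_j$, so the distance between the two distributions of the full data also tends to zero.

Finally, $N_2/N_1-1\ge2E_k/t_1$. Le Cam's two-point inequality gives $\mathcal R_\nu\ge cE_k$ for large $\nu$. Applying (S6) and letting $\delta\downarrow0$ completes the proof. ∎
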